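# Continuous-Time Acceleration That No Algorithm Can Match

Claude

*Autonomous unpublished manuscript*

**Abstract.** Accelerated methods are often derived by proving that an ordinary differential equation (ODE) converges quickly and then discretizing it. We show that the second step can be impossible. We construct smooth Polyak–Łojasiewicz objectives with condition number $Q$ on which the heavy-ball ODE converges at the accelerated rate from every initial state, while every algorithm needs $\Omega(Q)$ queries, as many as gradient descent. The algorithm may be randomized and may use function values and derivatives of all orders. Without the Polyak–Łojasiewicz inequality the gap is exponential: the $L$-smooth functions whose gradient flow halves the error in time $T$ have query complexity $e^{\Theta(LT)}$. High order smoothness and a bound on the initial error together restore polynomial complexity, and we determine the exponents.

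## I. Introduction

We consider the problem
$$\min_{x\in\mathbb R^d} f(x), \tag{1}$$
with optimal value $f^*$, together with the heavy-ball equation
$$\ddot x+2\dot x+\nabla f(x)/\mu=0. \tag{2}$$
Its energy $E=f(x)-f^*+\frac\mu2\|\dot x\|^2$ never increases. Fix an integer $s\ge1$, a constant $A\ge2$ and a number $L\ge4\mu$, and put $Q=L/\mu$.

**Assumption 1 (accelerated flow).** For $0<\varepsilon\le\frac12$, every solution of (2) satisfies $E(t)\le\varepsilon E(0)$ whenever $t\ge A\log(Q/\varepsilon)$.

**Assumption 2 (smoothness).** In operator norm, $\|\nabla^{(k)}f(x)\|\le L$ for all $x$ and $k=2,\dots,s+1$.

**Assumption 3 (Polyak–Łojasiewicz, or PL).** $\|\nabla f(x)\|^2\ge(\mu/A)(f(x)-f^*)$ for all $x$.

After the velocity is rescaled, the vector field of (2) has Lipschitz constant $O(\sqrt Q)$. One unit of time therefore corresponds to about $\sqrt Q$ steps of a stable explicit integrator. Assumption 1 is thus the continuous form of the accelerated complexity $O(\sqrt Q\log(Q/\varepsilon))$.

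Zhang, Sra and Jadbabaie [1] studied (2) for quasi-strongly convex functions [2]. Their Lyapunov function, combined with quadratic growth, gives $E(t)\le4e^{-t/2}E(0)$, and these functions satisfy Assumptions 1 and 3 with $A=2$. Under Assumption 2 and for initial error $O(L)$, they obtained a Runge–Kutta method with complexity $\tilde O(Q^{(s+3)/(2s+2)})$.

Their aim was to get acceleration from the ODE, with no fast algorithm known beforehand. This raises a basic question. If the ODE minimizes $f$ quickly, must some algorithm do so?

We prove that the answer is no. Under all three assumptions gradient descent is optimal, so none of the continuous-time speedup survives. If Assumption 3 is dropped, the complexity is $\tilde\Theta(Q^{(s+1)/(s-1)})$ for $s\ge2$, even with the initial error allowed in [1]. With only a Lipschitz gradient, the flow can be exponentially faster than every algorithm. Theorems 2 and 3 give the precise statements.

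## II. Related work

The use of ODEs to explain and design accelerated methods was developed in [3], [4]. Rates have been transferred to discrete time by Runge–Kutta methods [5], [1] and by symplectic methods with modified energies [6], [7], [8]. For star-convex functions, line search also gives acceleration [9]. The rate of an ODE can be inflated by rescaling time, and [10], [11] give normalizations that remove this freedom. Our separation holds after such a normalization.

Known negative results on discretization concern particular schemes. The heavy-ball iteration does not attain Nesterov's rates [12], [13], and gradient descent can need exponentially small steps to follow a given gradient flow trajectory [14]. The standard bound for simulating a Lipschitz ODE is also exponential in time, which leaves room for analog speedups [15]. None of these results prevents another algorithm from minimizing the same functions quickly.

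The closest oracle lower bounds are those for PL functions [16] and for stationary points [17]. They make no promise that a flow is faster than the algorithms. To our knowledge, the results below are the first to separate globally convergent gradient and heavy-ball flows from all algorithms.

Several ingredients are borrowed. Our chain and the argument that hides it adapt [17]. A descent cone around a hidden direction appears in [18]. That slow passage through a pitchfork bifurcation amplifies a tiny bias is known in physics [19]. The modified energies in Lemmas 11 and 12 follow [1] and [20], and the Taylor method in our upper bounds is a variant of [21].

## III. Preliminaries

We first specify the oracle model and then record a comparison principle for damped equations.

### A. Query complexity

An algorithm receives the parameters of the function class, a point $x_0$ and a bound $\delta\ge f(x_0)-f^*$. A query at any point returns the value and all existing derivatives of $f$ there. The algorithm *succeeds* if its output satisfies $f(\hat x)-f^*\le\delta/2$.

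**Definition 1.** The complexity of a class is the least $N$ such that some randomized algorithm with at most $N$ queries succeeds with probability at least $1/2$ on every instance, in every dimension.

### B. A comparison principle

To treat many friction coefficients at once, we use the equation
$$\mathcal Dx=-\nabla f(x),\qquad \mathcal Dx:=m\ddot x+2\dot x,\qquad 0\le m\le1. \tag{3}$$
Its energy is $E=f-f^*+\frac m2\|\dot x\|^2$, and $\dot E=-2\|\dot x\|^2$. The case $m=1$ is (2) with $\mu=1$. The case $m=0$ is gradient flow at half speed.

Let $m>0$. For a scalar function $y(t)$ put $y^+=y+m\dot y$. We write $y\succeq\bar y$ at a given time if $y\ge\bar y$ and $y^+\ge\bar y^+$ at that time.

**Lemma 1.** Let $\gamma(t)\ge-1$ be bounded and measurable, and suppose $\mathcal Dy\ge\gamma y$. If $y\succeq0$ at some time, then $y\succeq0$ at all later times.

*Proof.* We have
$$m\dot y=y^+-y,\qquad m\dot y^+=(1+m\gamma)y-y^++m(\mathcal Dy-\gamma y). \tag{4}$$
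This linear system has nonnegative off-diagonal coefficients and nonnegative input, so it preserves the nonnegative quadrant. ∎

We fix $\nu=1/60$ and will compare with two exponentials:
$$\mathcal De^{-\nu t/2}\ge-\nu e^{-\nu t/2},\qquad \mathcal De^{\nu t/3}\le\nu e^{\nu t/3}. \tag{5}$$
For both of them, $y^+/y\in[\frac12,2]$.

## IV. Main results

We describe one family of objectives, state its consequences, and then give the proofs. The letters $c,C$ denote positive constants that depend at most on $s$.

### A. Construction

The variable $x=(p,\tau,z)$ has three parts.

- The *chain* $p$ takes $\Omega(n)$ queries to traverse and keeps the flow moving.
- The *clock* $\tau$ converts this motion into motion at bounded speed.
- The *register* $z$ is alternately contracted and expanded by the clock.

At rare clock positions, the register receives a tiny push in a hidden direction $\omega$. A continuous trajectory cannot skip these positions. The push is amplified until the register enters a cone around $\omega$ that leads to the minimum. An algorithm almost never sees the push and has to traverse the chain.

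Let $n$ be a large integer and let $1\le a\le n$. Put
$$\Delta=an,\qquad R=10\sqrt\Delta,\qquad H=C_H\log n,\qquad d_0=\lceil32\log n\rceil .$$
The constants $\kappa$ and $K$ below, and $C_H$, are fixed in that order in Section IV-D. Choose $u_1,\dots,u_n,\omega$ uniformly on the unit sphere of $\mathbb R^{d_0}$, and $i_*$ uniformly in $\{1,\dots,n^2\}$, all independently.

Fix a smooth nondecreasing $S$ with $S=0$ on $(-\infty,0]$, $S(1-r)=1-S(r)$ and $S'\le2$. Fix smooth nonincreasing $\psi,\phi:[0,\infty)\to[0,1]$ such that:

- $\psi=1$ on $[0,\frac1{16}]$ and $\psi=0$ on $[\frac14,\infty)$;
- $\phi(r)=1-r/8$ on $[0,4]$ and $\phi=0$ on $[9,\infty)$.

**Chain.** For $p=(p_1,\dots,p_n)\in(\mathbb R^{d_0})^n$, let $\psi_j=\psi(\|p_j-u_j\|^2)$, $\phi_j=\phi(\|p_j-u_j\|^2)$ and $\psi_0=1$. Define
$$b=32\sum_{j=1}^n(1-\psi_{j-1}\phi_j),\qquad h=\tfrac12\|p\|^2+b,\qquad w=1+\|\nabla h\|^2,\qquad \eta=1-S(h/n-6).$$

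**Clock.** For $\tau\in\mathbb R$, let $\vartheta=(\tau-h)/n$ and
$$\Gamma_0=\sqrt{w^2+n^2\sin^2\vartheta}-\sqrt{w^2+n^2\cos^2\vartheta},\qquad \Gamma=\big(1-S(h/n-K-32)\big)\Gamma_0 .$$
Thus $\Gamma_0$ is a zigzag in $\tau-h$ whose corners are rounded over a width $w$.

Let $\alpha$ be $8H$-periodic, with $\alpha(\tau)=S(\tau/H-3)-S(\tau/H-7)$ on $[0,8H]$. Modulo $8H$, it equals $0$ on the *contracting zone* $[0,3H]$ and $1$ on the *expanding zone* $[4H,7H]$.

The push $g$ is $4H$-periodic and is given on $[0,4H]$ by
$$g(\tau)=n^{-2s-2}\,\psi\big(4n^4(\tau-\tau_*)^2\big),\qquad \tau_*=\tfrac32H+i_*/n^2 .$$
Different values of $i_*$ give disjoint supports.

**Register.** For $z\in\mathbb R^{d_0}$, write
$$\xi=\langle z,\omega\rangle,\quad z_\perp=z-\xi\omega,\quad \varrho=\sqrt{1+\|z\|^2},\quad \zeta=\xi-\varrho/2,\quad \chi=1-S(\zeta/R-1).$$
Note that $\zeta\le\|z\|/2$. Define $M$, and define $P$ with $P(0)=0$, by
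$$M(z)=\int_{\|z\|}^\infty2r\big(1-S(r-6)\big)dr,\qquad P'(\zeta)=48\,S(\zeta)\int_0^\zeta\big(1-S(r/R-1)\big)dr .$$
Then $0\le M\le49$, and $P=0$ on $(-\infty,0]$. For $\zeta\ge0$ we have $0\le P'\le\min\{48\zeta,72R\}$. Also $P'\ge48\min\{\zeta,R\}$ for $\zeta\ge1$, and $P'=72R$ for $\zeta\ge2R$.

**Objective.** Set
$$B=ab+\kappa\Gamma-\Delta\,\eta\tanh(\xi/R)-g(\tau)\tanh\xi+3\Delta,$$
$$f=\tfrac a2\|p\|^2+\nu\Big(\tfrac12\|z\|^2-P(\zeta)+\alpha(\tau)M(z)\Big)+\chi B. \tag{6}$$
This is a $C^\infty$ function of $O(n\log n)$ variables. We call $\Omega=\{\zeta>2R\}$ the *bowl*.

### B. Complexity analysis

**Theorem 2.** For every $s\ge1$ there is $A_0$ such that the following holds for each fixed $A\ge A_0$ as $Q\to\infty$.

(a) Under Assumptions 1–3, the complexity is $\Theta(Q)$, and gradient descent attains it.

(b) Under Assumptions 1–3 with $\delta=L$, the complexity is $\Theta\big(Q^{\frac{s+1}{2s}}\big)$.

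(c) Under Assumptions 1 and 2 with $\delta=L$ and $s\ge2$, the complexity is $\Omega\big(Q^{\frac{s+1}{s-1}}\big)$ and $O\big((Q\log Q)^{\frac{s+1}{s-1}}\big)$.

**Theorem 3.** Consider the functions with $L$-Lipschitz gradient for which every solution of $\dot x=-\nabla f(x)$ satisfies
$$f(x(T))-f^*\le\tfrac12\big(f(x(0))-f^*\big).$$
As $LT\to\infty$, the complexity of this class is $e^{\Theta(LT)}$.

Both lower bounds come from the following properties of (6).

**Theorem 4.** For $n\ge n_0(s)$ and $1\le a\le n$, every realization of (6) satisfies (i)–(iii), and the random function satisfies (iv).

(i) $\|\nabla^{(k)}f\|\le Ca$ for $2\le k\le s+1$.

(ii) $f(0)-f^*$ is a nonrandom number in $[720\Delta,1118\Delta]$, and $\|\nabla f\|^2\ge c(a/n)(f-f^*)$ everywhere.

(iii) For all $m\in[0,1]$ and $0<\varepsilon\le\frac12$, every solution of (3) has $E(t)\le\varepsilon E(0)$ for $t\ge C\log(n/\varepsilon)$.

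(iv) An algorithm with at most $n/3$ queries outputs a point with $f(\hat x)-f^*\le\frac12(f(0)-f^*)$ with probability at most $1/n$.

Theorem 2(c) shows that the Lyapunov function in [1] is essential to that argument. Keeping only the decay in Assumption 1 changes the exponent from one that tends to $1/2$ to one that always exceeds $1$.

The upper bounds in (b) and (c) use derivatives up to order $s$ and count queries only. All the lower bounds apply in particular to first order methods.

### C. Proof of the main theorems

The technical lemmas are postponed to Section IV-D.

**Proof of Theorem 4.** Part (i) is Lemma 7. Part (ii) follows from Lemmas 9 and 10.

*Part (iii).* Let $m>0$. By Lemma 11, at a time $t_0=C\log(1/\varepsilon)$ we have $E(t_0)\le\max\{\varepsilon E(0),K\Delta\}$. Since $E$ is nonincreasing, we may assume $E(t_0)\le K\Delta$. By Lemma 14, the solution stays in $\Omega$ from time $t_0+C\log n$ on. The second part of Lemma 11 then reduces the energy by the factor $\varepsilon$ in a further time $C\log(1/\varepsilon)$.

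The constants do not depend on $m$, so we can pass to the limit. Let $x_m$ start at rest from a fixed point, and put $\tilde x_m=x_m+\frac m2\dot x_m$. Then
$$2\dot{\tilde x}_m=-\nabla f(x_m),\qquad \|\tilde x_m-x_m\|\le\sqrt{mE(0)/2}.$$
By Grönwall's inequality, $x_m(t)$ tends to the solution for $m=0$, which inherits the bound.

*Part (iv).* Treat the output as a last query, so that there are at most $n/2$ queries. Define $f_i$ from (6) by setting $P=\eta=g=0$ and $\chi=1$, and by replacing $\psi_j$ with $0$ for all $j\ge i$. The last replacement is made in $b$, and hence in $h$, $w$ and $\Gamma$. Then $f_i$ depends only on $u_1,\dots,u_i$.

Run the algorithm, answering its $i$th query with $f_i$. In this run the $i$th query $(p,\tau,z)$ is independent of $u_i,\dots,u_n,\omega,i_*$. Call this query *blind* if
$$\|p_j-u_j\|>\tfrac12\ \text{ for all }j\ge i,\qquad \zeta<0,\qquad \tau\notin\operatorname{supp}g .$$

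For fixed $v\ne0$ and uniform unit $u$, the spherical cap bound [22, Lemma 2.2] gives
$$\Pr\big(\langle u,v\rangle\ge\|v\|/2\big)\le e^{-d_0/8}\le n^{-4}.$$
A failure of either of the first two conditions puts some $u_j$, or $\omega$, in such a cap. So all queries are blind except with probability at most
$$\tfrac n2\big((n+1)n^{-4}+n^{-2}\big)\le1/n .$$

Near a blind query, $h\ge32(n-i)>7n$, so $\eta=0$ and $f=f_i$ there. If all queries are blind, this run therefore coincides with the run on $f$, and its output lies outside $\Omega$. By Lemma 9, the error of the output is at least $720\Delta>\frac12\cdot1118\Delta$. ∎

**Proof of Theorem 2.** *Lower bounds.* Use $f_r(x)=\mu r^2f(x/r)$ and $x_0=0$, where $r$ makes the initial error equal to $\delta$. Thus $r$ is nonrandom and $r^2\asymp\delta/(\mu an)$.

The solutions of (2) for $f_r$ are $r$ times those of (3) for $f$ with $m=1$. By Theorem 4, for $A_0$ large:

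- Assumption 1 holds if $n\le Q^3$.
- Assumption 2 holds if $Ca\max\{1,r^{1-s}\}\le Q$.
- Assumption 3 holds if $a=n$.

With $c$ small, the following choices meet the conditions needed in each part.

| Part | $\delta$ | $a$ | $n$ | Reason for Assumption 2 |
|---|---|---|---|---|
| (a) | $LQ$ | $n$ | $\lfloor cQ\rfloor$ | $r\ge1$ |
| (b) | $L$ | $n$ | $\lfloor cQ^{(s+1)/(2s)}\rfloor$ | $ar^{1-s}\asymp n^sQ^{(1-s)/2}$ |
| (c) | $L$ | $1$ | $\lfloor cQ^{(s+1)/(s-1)}\rfloor$ | $r^{1-s}\asymp(n/Q)^{(s-1)/2}$ |

By Theorem 4(iv), the complexity exceeds $n/3$.

*Upper bounds.* In (a), a gradient step of size $1/L$ multiplies the error by at most $1-1/(2AQ)$.

In (b) and (c), repeatedly move to a minimizer of the order-$s$ Taylor polynomial over the ball of radius $r$ around the current point, and return the best point seen. The Taylor error on the ball is at most $Lr^{s+1}/2$.

We will choose $r$ so that, while the error exceeds $L/2$, the ball contains a point that improves $f$ by $2Lr^{s+1}$. Each such step then gains at least $Lr^{s+1}$, so $O(r^{-s-1})$ steps suffice. In both cases $2Lr^{s+1}\le L/4$ for large $Q$.

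For (b), follow the gradient flow from the current point. If it reaches error $L/4$ inside the ball, it gains at least $L/4$. Otherwise it travels to the boundary with $\|\nabla f\|\ge L/(2\sqrt{AQ})$ and gains at least $Lr/(2\sqrt{AQ})$. Take $r^s=1/(4\sqrt{AQ})$.

For (c), follow (2) from rest for time $T=A\log(2Q)$. If it stays in the ball, it gains at least $L/4$. Otherwise, at its exit time $t\le T$,
$$f(x(0))-f(x(t))\ge E(0)-E(t)=2\mu\int_0^t\|\dot x\|^2\ge2\mu r^2/T .$$
Take $r^{s-1}=1/(QT)$. ∎

**Proof of Theorem 3.** Apply Theorem 4 with $a=s=1$, and multiply $f$ by $L/C$. The result has an $L$-Lipschitz gradient, and its gradient flow halves the error in time $O(\log n)/L$. The choice $n=\lfloor e^{cLT}\rfloor$ gives the lower bound.

For the upper bound, the flow has error at most $\delta/4$ at time $2T$ and speed at most $\sqrt{2L\delta}$. By the standard error estimate for Euler's method, $N$ gradient steps of size $2T/N$ end within $(T/N)\sqrt{2L\delta}\,e^{2LT}$ of $x(2T)$. The function $\sqrt{f-f^*}$ is $\sqrt{L/2}$-Lipschitz. For $N=\lceil5LTe^{2LT}\rceil$, the final error is therefore at most $(\frac12+\frac15)^2\delta<\delta/2$. ∎

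### D. Technical lemmas

Throughout, $n$ is sufficiently large. We begin with the chain and the clock.

**Lemma 5.** We have $0\le b\le32n$, $\|\nabla b\|\le C\sqrt n$ and $\|\nabla w\|\le C\|\nabla h\|$. The derivatives of $b$, $h$ and $w$ of orders $2,\dots,s+1$ are bounded by $C$. If $h\ge2n$, then $\|\nabla h\|\ge1$.

*Proof.* Both $b$ and
$$w-1-\|p\|^2=\sum_j\big(2\langle p_j,\nabla_jb\rangle+\|\nabla_jb\|^2\big)$$
are sums of $n$ terms, the $j$th of which depends only on blocks $j-1,j,j+1$. The terms have bounded derivatives; for the second sum, note that $\nabla_jb=0$ when $\|p_j\|\ge4$.

Evaluate a derivative of order $k\ge2$ on unit vectors $v_1,\dots,v_k$, and let $v^{(j)}$ denote restriction to those three blocks. The result is at most $C\sum_j\|v_1^{(j)}\|\|v_2^{(j)}\|\le3C$. For $k=1$, Cauchy–Schwarz gives $C\sqrt n$. Also $\nabla w=2\nabla^2h\,\nabla h$.

If $\|p_j-u_j\|\le\frac14$ for all $j$, then $h\le(\frac{25}{32}+\frac14)n<2n$. Otherwise take the first $j$ for which this fails. Then $\psi_{j-1}=1$ and
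$$\nabla_jh=(1+\ell)(p_j-u_j)+u_j,$$
where $\ell\ge0$, and $\ell\ge8$ if $\|p_j-u_j\|\le2$. Whether or not $\|p_j-u_j\|\le2$, this vector has norm at least $1$. ∎

Let $\Lambda\ge1$ be an absolute bound on $\|\nabla^2h\|$, and put $\theta=1/(9\Lambda)$. Since $h\ge0$, we have $\|\nabla h\|^2\le2\Lambda h$.

**Lemma 6.** We have $|\Gamma|\le n$, $|\partial_\tau\Gamma|\le\sqrt2$ and $\|\nabla_p\Gamma\|\le C\|\nabla h\|$, with $C$ independent of $K$. Suppose that $h\le(K+32)n$ and
$$\operatorname{dist}\big(\tau-h,\tfrac{\pi n}2\mathbb Z\big)\ge2w.$$
Then $|\partial_\tau\Gamma|\ge\frac12$, and $\partial_\tau\Gamma$ has the sign of $\sin2\vartheta$.

*Proof.* The triangle inequality gives $|\Gamma_0|\le n$. We have $\|\nabla_p\Gamma_0\|\le2(\|\nabla w\|+\|\nabla h\|)$, and differentiating the cutoff adds at most $2\|\nabla h\|$. Next,
$$\partial_\tau\Gamma_0=\frac{n\sin\vartheta\cos\vartheta}{\sqrt{w^2+n^2\sin^2\vartheta}}+\frac{n\sin\vartheta\cos\vartheta}{\sqrt{w^2+n^2\cos^2\vartheta}} .$$
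Its modulus is at most $|\cos\vartheta|+|\sin\vartheta|$. Under the two hypotheses, the cutoff equals $1$ and $n|\sin\vartheta|,n|\cos\vartheta|\ge w$. The modulus is then at least $(|\cos\vartheta|+|\sin\vartheta|)/\sqrt2$. ∎

We now fix $\kappa\in(0,\frac12]$, independently of $K$, so that $\kappa\|\nabla_p\Gamma\|\le\frac\theta2\|\nabla h\|$. It follows that $0\le B\le38\Delta$.

**Lemma 7.** $\|\nabla^{(k)}f\|\le Ca$ for $2\le k\le s+1$.

*Proof.* Call a function *tame* on a set if, there, it is bounded by $C$, its gradient by $Cn^{-1/2}$, and its derivatives of orders $2,\dots,s+1$ by $C/n$. Sums, products and fixed smooth functions of tame functions are tame.

On $\{h\le(K+33)n\}$, the function $h/n$ is tame and $w\le Cn$. On this set let $X$ be $(w,n\sin\vartheta)$ or $(w,n\cos\vartheta)$. Since $\|\nabla(\tau-h)\|=\sqrt w$, the chain rule and Lemma 5 give $\|\nabla X\|\le C\sqrt w$ and $\|\nabla^{(k)}X\|\le C$ for $k\ge2$.

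The $j$th derivative of the Euclidean norm at $X$ is at most $Cw^{1-j}$. In the chain rule for $\nabla^{(k)}\|X\|$ with $k\ge2$, a term with $j\ge2$ inner factors is therefore at most $Cw^{1-j}w^{j/2}\le C$. The term with one inner factor is also at most $C$. Hence $\Gamma_0/n$ is tame on this set, and $\Gamma/n$ and $\eta$ are tame everywhere.

Next, $\|\nabla\zeta\|\le\frac32$ and $\|\nabla^{(k)}\zeta\|\le C/\varrho$ for $k\ge2$. Where $\chi$ varies we have $\varrho\ge2R$, so $\chi$ is tame. So are $b/n$, $\tanh(\xi/R)$ and $g(\tau)\tanh(\xi)/n$, the last because $|g^{(k)}|\le Cn^{2(k-s-1)}$. Thus $\chi B/\Delta$ is tame, which gives the bound for $\chi B$.

Finally, $P'\le24\varrho$ and the higher derivatives of $P$ are bounded. So $P(\zeta)$ has bounded derivatives of orders $2,\dots,s+1$. The same holds for $\alpha M$. ∎

The next lemma collects the forces on the three parts. Put
$$\sigma=2\nu\,\alpha(\tau)\big(1-S(\|z\|-6)\big),\qquad F=-\langle\nabla_zf,\omega\rangle .$$
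Note that $0\le\sigma\le2\nu$ and $\sigma\|z\|\le14\nu$.

**Lemma 8.**

(a) $-\nabla_zf=\gamma z+\beta\omega$, where $\sigma-\frac12\le\gamma\le\sigma-\nu$ and $\beta\ge\chi g\operatorname{sech}^2\xi\ge0$.

(b) Always $F\ge(\sigma-\nu)\xi$. Suppose $\|z_\perp\|\le\xi$. If $\xi\ge4$, then $\zeta\ge\xi/4$. If $\xi\ge4$ or $\alpha=1$, then $F\ge\nu\min\{\xi,24R-\xi\}$.

(c) If $\|z\|\le R/10$, then $\|\nabla_pf-a\nabla h\|\le(\theta/2+2a|\xi|/R)\|\nabla h\|$. If also $h\le6n$, then $F\ge R/200$.

(d) $|\partial_\tau f-\chi\kappa\,\partial_\tau\Gamma|\le\kappa/4$. In particular, $|\partial_\tau f|\le2\kappa\le1$.

*Proof.* Let $\Pi=\nu P'(\zeta)+S'(\zeta/R-1)B/R\ge0$. Differentiation gives
$$-\nabla_zf=(\sigma-\nu)z+\Pi\Big(\omega-\frac z{2\varrho}\Big)+\chi\Big(\frac{R\eta}{100}\operatorname{sech}^2\frac\xi R+g\operatorname{sech}^2\xi\Big)\omega. \tag{7}$$
We have $P'\le24\varrho$, and $\varrho\ge2R$ wherever $S'(\zeta/R-1)\neq0$. So $\Pi/(2\varrho)\le12\nu+0.19=0.39$, which proves (a).

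Since $1-\xi/(2\varrho)\ge\frac12$, equation (7) gives
$$F\ge(\sigma-\nu)\xi+\tfrac\nu2P'(\zeta)+\tfrac R{100}\chi\eta\operatorname{sech}^2(\xi/R). \tag{8}$$
Suppose $\|z_\perp\|\le\xi$. If $\xi\ge4$, then $\varrho\le\frac32\xi$, so $\zeta\ge\xi/4\ge1$ and $P'\ge\min\{12\xi,48R\}$. If $\xi\le4$ and $\alpha=1$, then $\|z\|\le6$ and $\sigma=2\nu$. In both cases (8) gives (b).

In (c) we have $\chi=1$, so
$$\nabla_pf-a\nabla h=\kappa\nabla_p\Gamma-\Delta\tanh(\xi/R)\nabla\eta,\qquad \|\nabla\eta\|\le2\|\nabla h\|/n.$$
If $h\le6n$, then $\eta=1$, and (8) gives $F\ge-R/600+0.99R/100$.

For (d), the remaining terms of $\partial_\tau f$ are bounded by $\nu|\alpha'|M+|g'|\le2/H+Cn^{-2}$. ∎

We can now locate the minimum.

**Lemma 9.** The minimizers of $f$ form a line $\{p=0,\ z=z^*\}\subset\Omega$. Outside $\Omega$, $f-f^*\ge720\Delta$. The number $f(0)-f^*$ is nonrandom and lies in $[720\Delta,1118\Delta]$. With $q=(p,z-z^*)$,
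$$\|q\|^2\le C(f-f^*),\qquad \langle q,\nabla_qf\rangle\ge c\big(f-f^*+\|q\|^2\big)-C\Delta\,\mathbf 1_{x\notin\Omega}, \tag{9}$$
where $c,C$ do not depend on $K$ or $C_H$.

*Proof.* Let $U(z)=\nu(\frac12\|z\|^2-P(\zeta))$. Then $f\ge\frac a2\|p\|^2+U$, with equality on $\Omega$. Also
$$U\ge\nu\big(\tfrac12\|z\|^2-36R\|z\|\big)\ge-1080\Delta .$$
Outside $\Omega$ we have $U\ge-\nu P(2R)$. At $z=36R\omega$ we have $\zeta\ge17R$, and hence
$$U\le-\nu P(2R)-432\nu R^2=-\nu P(2R)-720\Delta .$$
So $U$ has a minimizer $z^*$ in the bowl, with $\|z^*\|\le72R$ and $f^*=U(z^*)$. The bound outside $\Omega$ follows.

We have $0\notin\Omega$ and $f(0)\le38\Delta$. By rotational symmetry, and because $\xi=0$ at the origin, neither $f(0)$ nor $f^*$ depends on the random choices.

On $\Omega$, the function $f$ agrees up to a constant with
$$\tfrac a2\|p\|^2+\nu\big(\tfrac12\|z\|^2-72R\xi+36R\varrho\big).$$
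This function is $\nu$-strongly convex in $(p,z)$ and is stationary at $(0,z^*)$. That proves the uniqueness of $z^*$, and proves (9) on $\Omega$.

At every point, Lemmas 5 and 6 and equation (7) give
$$\|\nabla_pf-ap\|\le\tfrac14\|p\|+Ca\sqrt n,\qquad \|\nabla_zf-\nu(z-z^*)\|\le CR .$$
Here we used that $\nabla\eta$ vanishes unless $h\le7n$. Put $Y=\frac a2\|p\|^2+\frac\nu2\|z-z^*\|^2$. Young's inequality gives
$$\langle q,\nabla_qf\rangle\ge Y-C\Delta,\qquad \tfrac12Y-C\Delta\le f-f^*\le2Y+C\Delta.$$
Since $f-f^*\ge720\Delta$ outside $\Omega$, (9) follows there too. ∎

**Lemma 10.** $\|\nabla f\|^2\ge c(a/n)(f-f^*)$.

*Proof.* On $\Omega$, and wherever $f-f^*\ge C\Delta$ for a large $C$, inequality (9) gives $\|q\|\|\nabla f\|\ge c(f-f^*+\|q\|^2)$. There $\|\nabla f\|^2\ge c(f-f^*)$. Since $a^2=(a/n)\Delta$, it remains to show that $\|\nabla f\|\ge ca$ outside $\Omega$. Recall that $R\ge10a$.

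Suppose $\|z\|\le R/10$. If $h\ge2n$, Lemmas 5 and 8(c) give $\|\nabla_pf\|\ge a/2$. Otherwise Lemma 8(c) gives $F\ge R/200$.

Suppose $\|z\|>R/10$, so that $\sigma=0$. We use Lemma 8(a) and (b).

- If $|\xi|\le\|z_\perp\|$, the part of $\nabla_zf$ orthogonal to $\omega$ has norm at least $\nu\|z_\perp\|$.
- If $\xi<-\|z_\perp\|$, then $F\ge\nu|\xi|$.
- If $\xi>\|z_\perp\|$, then $4\le\xi\le4\zeta\le8R$, so $F\ge\nu\xi$.

In each case $\|\nabla_zf\|\ge\nu\|z\|/2\ge cR$. ∎

From now on we consider a solution of (3) with $0<m\le1$. No constant depends on $m$.

**Lemma 11.** For a suitable absolute constant $K$,
$$E(t)\le Ce^{-ct}E(0)+K\Delta/2 .$$
If the solution stays in $\Omega$, the last term can be dropped.

*Proof.* Let $V=E+m\langle q,\dot q\rangle+\|q\|^2$. Since $m|\langle q,\dot q\rangle|\le\frac23E+\frac34\|q\|^2$, the first inequality in (9) gives $E/3\le V\le CE$. By (3) and the second inequality in (9),
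$$\dot V=-2\|\dot x\|^2+m\|\dot q\|^2-\langle q,\nabla_qf\rangle\le-cV+C\Delta\,\mathbf 1_{x\notin\Omega}.$$
Now apply Grönwall's inequality. The constants do not depend on the value of $K$ used in (6), so this fixes $K$ without circularity. ∎

When $E\le K\Delta$, the bound $f-f^*\ge\frac a2\|p\|^2$ and (9) give
$$h\le(K+32)n,\qquad m\|\dot x\|^2\le2K\Delta,\qquad \|z\|+\|z+m\dot z\|\le CR. \tag{10}$$

Call a time interval *quiet* if on it
$$E\le K\Delta,\qquad |\dot\tau|\le1,\qquad \|z\|\le37.$$
The next two lemmas show that quiet intervals are short. The first says that the clock must move, however the chain oscillates.

**Lemma 12.** There is a constant $C_1$ such that, on every quiet interval of length $C_1H$, the clock takes two values that differ by at least $16H$.

*Proof.* Put $v=\|\dot p\|/\sqrt a$, $G=\|\nabla h\|$, $W=v^2+G^2$ and
$$J=h+\frac m{2a}\|\dot p\|^2+\frac{\theta m}a\langle\nabla h,\dot p\rangle .$$
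On a quiet interval, Lemma 8(c) gives $\|\nabla_pf-a\nabla h\|\le\theta\sqrt a\,G$. Differentiating $J$ along (3) then yields
$$\dot J\le-(2-\theta\Lambda)v^2+3\theta vG-(\theta-\theta^2)G^2\le-\tfrac\theta3W. \tag{11}$$
Also $|J-h|\le W$ and $J\ge h-\theta^2G^2/2\ge h/2$. By (10), $J\le Cn$.

*Step 1: the dissipation is bounded below.* Let $I$ be the quiet interval with its last unit of time removed. Suppose $J\le3n$ at some time in $I$. Then $h\le6n$ during the next unit of time, so $\mathcal D\xi=F\ge R/200$ there. Integrate this against a fixed nonnegative smooth bump, and move the derivatives onto the bump. Since $|\xi|\le37$, we get $R\le C$, which is false for large $n$.

So $J>3n$ on $I$. At each time in $I$, either $h\ge2n$ and $G\ge1$, or $W\ge J-h>n$. Hence $W\ge1$ and $w\le2W$ on $I$.

*Step 2: the force on the clock is rarely small.* Suppose all values of $\tau$ on $I$ differ by less than $16H$, and let $\tau_0$ be one of them. Let $\rho(J)$ be the distance from $J$ to the lattice $\tau_0+\frac{\pi n}2\mathbb Z$. Call a time *bad* if $\rho(J)\le16H+5W$.

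By (11), $J$ is strictly decreasing. Using $J$ as the variable of integration, the bad times have total measure at most
$$\frac3\theta\int_0^{Cn}\frac{dJ}{\max\{1,(\rho(J)-16H)/5\}}\le C(H+\log n)\le CH .$$

We always have $|(\tau-h)-(\tau_0-J)|\le16H+W$. At a time that is not bad, $\tau-h$ therefore lies in the same cell of $\frac{\pi n}2\mathbb Z$ as $\tau_0-J$, at distance at least $4W\ge2w$ from its ends. Lemmas 6 and 8(d) give $|\partial_\tau f|\ge\kappa/4$, with a sign that depends only on this cell.

*Step 3: the clock moves.* Since $J$ is monotone with values in $[0,Cn]$, the interval $I$ splits into at most $C$ subintervals $I'$ on each of which the cell is fixed. Integrating $\frac d{dt}(2\tau+m\dot\tau)=-\partial_\tau f$ over $I'$ gives
$$\tfrac\kappa4\big(|I'|-CH\big)-2\kappa CH\le32H+2 .$$
Hence $|I|\le CH$, a contradiction if $C_1$ is large. ∎

The second lemma says that a moving clock expels the register.

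**Lemma 13.** If $C_H$ is large enough, then on a quiet interval any two values of the clock differ by less than $16H$.

*Proof.* Suppose not. By continuity, $\tau$ crosses a contracting zone and later crosses an expanding zone. Here a *crossing* is a time interval during which $\tau$ stays in the zone and passes from one end to the other, in either direction. Let $t_0$ be the start of the contracting crossing.

By Lemma 8(a), $\mathcal Dz=\gamma(t)z+\beta(t)\omega$ with $\gamma\ge-\frac12$ and $\beta\ge0$. Define scalar functions $y$ and $\lambda$ by
$$\mathcal Dy=\gamma y+\beta,\quad y(t_0)=y^+(t_0)=0,$$
$$\mathcal D\lambda=\gamma\lambda,\quad\lambda(t_0)=\lambda^+(t_0)=CR,$$
with $C$ as in (10). The vector $z-y\omega$ solves the homogeneous equation. Apply Lemma 1 to $y$, and to $\lambda$ minus each unit projection of that vector. This gives
$$y\succeq0,\qquad\|z_\perp\|\le\lambda,\qquad\xi\succeq y-\lambda. \tag{12}$$

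*Step 1: the effect of a push.* In either crossing, let $t_*$ be a time at which $\tau\equiv\tau_*\pmod{4H}$. Since $|\dot\tau|\le1$, this time is at least $H+2$ away from both ends of the crossing. For the same reason, $\beta\ge cn^{-2s-2}$ when $|t-t_*|\le n^{-2}/8$.

The sum $\Sigma=y+y^+$ satisfies $\dot\Sigma=\gamma y+\beta\ge-\Sigma/2+\beta$. Hence $\Sigma\ge16\iota$ on $[t_*,t_*+2]$, where $\iota=cn^{-2s-4}$.

From $m\dot y=\Sigma-2y$ we get $y\ge4\iota$ on $[t_*+1,t_*+2]$. By (4), $m\dot y^+\ge y/2-y^+$. Therefore
$$y\succeq\iota\quad\text{at time }t_*+2. \tag{13}$$

*Step 2: contraction aligns the register.* During the contracting crossing, $\sigma=0$ and $\gamma\le-\nu$. Lemma 1 and (5) give $2CRe^{-\nu(t-t_0)/2}\succeq\lambda$.

Since $R\le10n$, a large $C_H$ ensures $4CRe^{-\nu H/2}\le\iota$. By (13), $y\succeq2\lambda$ at time $t_*+2$. Lemma 1 preserves this inequality afterwards, whatever the clock does. From then on, (12) gives
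$$\xi\succeq y/2,\qquad\|z_\perp\|\le\xi .$$

*Step 3: expansion amplifies it.* Apply (13) in the expanding crossing to get a time at which $\xi\succeq\iota/2$. For the next $H$ units of time $\alpha=1$, so Lemma 8(b) gives $\mathcal D\xi\ge\nu\xi$. By Lemma 1 and (5), $\xi$ reaches $\frac\iota4e^{\nu H/3}$. For large $C_H$ this exceeds $37$, so the interval was not quiet. ∎

This fixes $C_H$. It remains to show that an expelled register reaches the bowl and stays there.

**Lemma 14.** If $E(0)\le K\Delta$, then $x(t)\in\Omega$ for all $t\ge C\log n$.

*Proof.* *Step 1: transients.* Let $v$ be a unit vector with $\langle v,\omega\rangle\le0$, and let $y=\langle v,z\rangle$. Lemma 8(a) gives
$$\mathcal Dy\le(\gamma-\sigma)y+14\nu,\qquad-\tfrac12\le\gamma-\sigma\le-\nu .$$
By (5), the function $14+CRe^{-\nu t/2}$ satisfies the reverse inequality. By (10) and Lemma 1, it bounds $y$ from above for a suitable $C$.

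Also, Lemma 8(d) and (10) give, for $t\ge1$,
$$|\dot\tau(t)|\le\tfrac12+\sqrt{2K\Delta/m}\;e^{-2t/m}\le\tfrac12+CRe^{-2t}.$$
So from some time $t_1\le C\log n$ on,
$$\|z_\perp\|\le15,\qquad\xi\ge-15,\qquad|\dot\tau|\le1. \tag{14}$$

*Step 2: the register is expelled.* We claim that $\xi\succeq32$ at some time $t_2\in[t_1,C\log n]$. As long as this has not happened, $\xi\ge32$ implies $\xi^+<32$, and hence $\dot\xi\le-(\xi-32)$. By (10), after a further time $C\log n$ we have $\xi\le33$, and so $\|z\|\le37$. The time interval that follows is quiet. By Lemmas 12 and 13, its length is less than $C_1H$. This proves the claim.

*Step 3: the register is captured.* Apply Lemma 8(b) and (14), separately for $\xi\ge15$ and for $|\xi|\le15$. For $t\ge t_1$ this gives
$$\mathcal D\xi\ge\underline F(\xi),\qquad\underline F(\xi):=\nu\min\{\xi-30,\ 24R-\xi\}.$$
The function $\underline F$ is $\nu$-Lipschitz. Lemma 1 therefore applies to $\xi-\bar y$ whenever $\mathcal D\bar y\le\underline F(\bar y)$.

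First take $\bar y=30+e^{\nu(t-t_2)/3}$, up to the time when it reaches $12R$. By (5), this shows that $\xi\succeq12R$ at some time at most $t_2+C\log n$.

Then take the constant $\bar y=12R$, for which $\underline F(\bar y)\ge0$. It follows that $\xi\ge12R$ at all later times. By (14) and Lemma 8(b), $\zeta\ge3R$ at those times. ∎

## V. Conclusion

Fast global convergence of the heavy-ball ODE does not imply that a fast algorithm exists. Under the PL inequality the whole quadratic speedup can be lost, and without it the loss can be exponential. High order smoothness with a bounded initial error limits the loss to a polynomial whose exponent we determined. A general theorem that preserves continuous-time rates must therefore assume more than the rate, for example a Lyapunov function with controlled derivatives as in [1].

Our instances have a line of minimizers, and their dimension grows with the lower bound. They also use the initial delay of order $\log Q$ that Assumption 1 permits. We do not know whether Theorem 2(a) remains true when $E(t)\le Ce^{-ct}E(0)$ is required with absolute constants.

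## References

[1] J. Zhang, S. Sra and A. Jadbabaie, "Acceleration in first order quasi-strongly convex optimization by ODE discretization," arXiv:1905.12436, 2019.

[2] I. Necoara, Y. Nesterov and F. Glineur, "Linear convergence of first order methods for non-strongly convex optimization," *Math. Program.*, 2019.

[3] W. Su, S. Boyd and E. Candès, "A differential equation for modeling Nesterov's accelerated gradient method: theory and insights," *JMLR*, 2016.

[4] A. Wibisono, A. Wilson and M. Jordan, "A variational perspective on accelerated methods in optimization," *PNAS*, 2016.

[5] J. Zhang, A. Mokhtari, S. Sra and A. Jadbabaie, "Direct Runge–Kutta discretization achieves acceleration," *NeurIPS*, 2018.

[6] M. Muehlebach and M. Jordan, "Optimization with momentum: dynamical, control-theoretic, and symplectic perspectives," *JMLR*, 2021.

[7] G. França, M. Jordan and R. Vidal, "On dissipative symplectic integration with applications to gradient-based optimization," *J. Stat. Mech.*, 2021.

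[8] A. Orvieto, "Heavy-ball acceleration beyond quadratics via Verlet energies," arXiv:2612.10227, 2026.

[9] O. Hinder, A. Sidford and N. Sohoni, "Near-optimal methods for minimizing star-convex functions and beyond," *COLT*, 2020.

[10] M. Muehlebach and M. Jordan, "Continuous-time lower bounds for gradient-based algorithms," arXiv:2002.03546, 2020.

[11] K. Ushiyama, S. Sato and T. Matsuo, "Essential convergence rate of ordinary differential equations appearing in optimization," arXiv:2206.02599, 2022.

[12] B. Goujaud, A. Taylor and A. Dieuleveut, "Provable non-accelerations of the heavy-ball method," *Math. Program.*, 2025.

[13] J. Ma and J. Zhang, "A lower bound for the heavy-ball method on smooth convex functions," arXiv:2609.08656, 2026.

[14] O. Elkabetz and N. Cohen, "Continuous vs. discrete optimization of deep neural networks," *NeurIPS*, 2021.

[15] O. Bournez and M. Campagnolo, "A survey on continuous time computations," arXiv:0907.3117, 2009.

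[16] P. Yue, C. Fang and Z. Lin, "On the lower bound of minimizing Polyak–Łojasiewicz functions," *COLT*, 2023.

[17] Y. Carmon, J. Duchi, O. Hinder and A. Sidford, "Lower bounds for finding stationary points I," *Math. Program.*, 2020.

[18] G. Kornowski and O. Shamir, "Oracle complexity in nonsmooth nonconvex optimization," *JMLR*, 2022.

[19] D. Kondepudi and G. Nelson, "Weak neutral currents and the origin of biomolecular chirality," *Nature*, 1985.

[20] A. Haraux and M. Jendoubi, "Convergence of solutions of second-order gradient-like systems with analytic nonlinearities," *J. Differential Equations*, 1998.

[21] E. Birgin, J. Gardenghi, J. Martínez, S. Santos and P. Toint, "Worst-case evaluation complexity for unconstrained nonlinear optimization using high-order regularized models," *Math. Program.*, 2017.

[22] K. Ball, "An elementary introduction to modern convex geometry," in *Flavors of Geometry*, Cambridge University Press, 1997.
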